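# A Short Convergence Proof for Two Higher Order Weighted Newton Methods, with Corrected Weight Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sivakumar and Jayaraman introduced two weighted Newton methods for a simple root of a smooth scalar equation and derived their fifth and eighth order error equations by computer algebra. A short proof by hand is presented here. One linear formula describes both weighted steps, and one cubic expansion gives both error constants. The published statement needs two corrections. The weights must satisfy $G''(1)=1/2$ and $H''(1)=1$, because the printed values $1/4$ and $1/2$ give only orders four and six when $f''$ does not vanish at the root. In addition, the error constants depend on $G'''(1)$ and $H'''(1)$. The corrected theorem is proved for $f,G,H$ of class $C^4$ with arbitrary third derivatives. It gives exactly the published error equations when $G'''(1)=H'''(1)=0$.

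**Keywords:** Newton's method; nonlinear equation; multi-point iteration; weight function; error equation

**MSC:** 65H05; 41A25

## 1. Introduction

A simple root $x^*$ of a nonlinear equation $f(x)=0$ usually has to be computed by iteration. The standard choice is Newton's method

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)},\tag{1}$$

which converges quadratically near $x^*$. Two consecutive Newton steps give order four, and suitable weight functions can raise the order at no further cost in evaluations. General accounts of such multi-point methods are given in [1,2].

Sivakumar and Jayaraman [3] used weights to obtain a fifth order method with four evaluations and an eighth order method with five. Their main result [3, Theorem 2] gives the orders and error equations of these two methods. Its proof uses MATHEMATICA to expand the intermediate quantities to the sixth or eighth power of the error. We know of no other proof of these two error equations.

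Related methods of order $5+3k$ for systems appear in [4,5]. For related schemes in Banach spaces, Sadananda et al. [6] and George et al. [7] obtained order five from conditions on the first two derivatives. Closest in technique to the present paper is the work of Grau-Sánchez and Díaz-Barrero [8, Theorem 1], who analyse a different modified Newton step by keeping the incoming error as an unexpanded factor. We use this device, which is classical in the study of steps with a frozen derivative (see [1]).

The objective of this paper is a simpler proof of the theorem of [3], including its error constants. The simplification comes from observing that both weighted steps depend on the same cancellation, which therefore has to be computed only once. The theorem is false as literally printed, so we prove it with the necessary corrections. Both claimed orders are retained, and the third derivatives of the weights remain free.

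Section 2 fixes the terminology and Section 3 recalls the methods. Section 4 contains the theorem and its complete proof. Section 5, which is not needed for the proof, shows why the corrections are required. Conclusions are given in Section 6.

## 2. Preliminaries

Throughout, $f(x^*)=0$, $f'(x^*)\neq0$, and

$$e_n=x_n-x^*,\qquad c_k=\frac{f^{(k)}(x^*)}{k!\,f'(x^*)}.$$

**Definition 1** (cf. [1]). *An iteration $x_{n+1}=\psi(x_n)$ has order at least $p$ at $x^*$ if $\psi(x)-x^*=O(|x-x^*|^p)$ as $x\to x^*$. A relation*

$$e_{n+1}=Ce_n^p+O(e_n^{p+1})$$

*is called an error equation. If $C\neq0$, the order is exactly $p$.*

The definition of order in [3] does not require $C\neq 0$, so "order $p$" there is to be read as "order at least $p$". The only result we use without proof is Taylor's theorem.

## 3. Construction of the Methods

Both methods of [3] begin with a Newton step and a ratio of derivatives:

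$$y_n=x_n-\frac{f(x_n)}{f'(x_n)},\qquad \eta_n=\frac{f'(y_n)}{f'(x_n)}.$$

Since $\eta_n$ is close to $1$ when $x_n$ is close to $x^*$, the weights $G$ and $H$ are functions defined near $1$.

**Fifth Order Method ($5^{th}PJ$):** Set $x_{n+1}=z_n$, where

$$z_n=y_n-G(\eta_n)\frac{f(y_n)}{f'(y_n)}.\tag{2}$$

**Eighth Order Method ($8^{th}PJ$):** With the same $z_n$, set $x_{n+1}=w_n$, where

$$w_n=z_n-H(\eta_n)\frac{f(z_n)}{f'(y_n)}.\tag{3}$$

## 4. Convergence Analysis

**Theorem 1.** *Let the real function $f$ be of class $C^4$ near a simple root $x^*$. Let $G$ and $H$ be of class $C^4$ near $1$, with*

$$G(1)=H(1)=1,\qquad G'(1)=H'(1)=0,\qquad G''(1)=\tfrac12,\qquad H''(1)=1.\tag{4}$$

*Put $\alpha=\frac43G'''(1)$, $\beta=\frac23H'''(1)$ and $K_\lambda=(4+\lambda)c_2^2-c_3$ for real $\lambda$. For every $x_0$ sufficiently close to $x^*$, the methods (2) and (3) are well defined and converge to $x^*$, with orders at least five and eight respectively. Their error equations are*

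$$z_n-x^*=c_2^2K_\alpha\,e_n^5+O(e_n^6),\qquad w_n-x^*=2c_2^3K_\alpha K_\beta\,e_n^8+O(e_n^9).\tag{5}$$

*In particular, if $G'''(1)=H'''(1)=0$, these are the equations stated in [3]:*

$$z_n-x^*=(4c_2^4-c_2^2c_3)e_n^5+O(e_n^6),\qquad w_n-x^*=2c_2^3(4c_2^2-c_3)^2e_n^8+O(e_n^9).$$

**Proof.** Translating the variable and dividing $f$ by $f'(x^*)$ changes neither the errors nor the $c_k$. So assume $x^*=0$ and $f'(0)=1$, and drop the index $n$. Taylor's theorem gives

$$f(u)=u\bigl(1+c_2u+c_3u^2+O(u^3)\bigr),\qquad f'(u)=1+2c_2u+3c_3u^2+O(u^3).$$

*The cancellation.* Put $s=(1-\eta)/2$. As $x\to0$,

$$y=\frac{xf'(x)-f(x)}{f'(x)}=\frac{c_2x^2+2c_3x^3+O(x^4)}{1+2c_2x+O(x^2)}=c_2x^2+2(c_3-c_2^2)x^3+O(x^4),\tag{6}$$

$$s=\frac{f'(x)-f'(y)}{2f'(x)}=\frac{c_2x+(\frac32c_3-c_2^2)x^2+O(x^3)}{1+2c_2x+O(x^2)}=c_2x+(\tfrac32c_3-3c_2^2)x^2+O(x^3).\tag{7}$$

Thus $c_2y$ and $s^2$ have the same quadratic term, and for each fixed $\lambda$,

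$$c_2y-s^2+\lambda s^3=c_2K_\lambda x^3+O(x^4).\tag{8}$$

*A weighted step.* Let $u$ and $v$ be any quantities of size $O(x^2)$. Every product of two factors from $u,v,y$ is $O(x^4)$, so

$$u-(1+v)\frac{f(u)}{f'(y)}=u\left[1-\frac{(1+v)\bigl(1+c_2u+O(x^4)\bigr)}{1+2c_2y+O(x^4)}\right]=u\bigl[2c_2y-c_2u-v+O(x^4)\bigr].\tag{9}$$

*The two errors.* Since $\eta=1-2s$, the conditions (4) give

$$G(\eta)-1=s^2-\alpha s^3+O(x^4),\qquad H(\eta)-1=2(s^2-\beta s^3)+O(x^4).$$

Apply (9) with $u=y$ and $v=G(\eta)-1$. By (6) and (8),

$$z=y\bigl[c_2y-s^2+\alpha s^3+O(x^4)\bigr]=c_2^2K_\alpha x^5+O(x^6).$$

Apply (9) with $u=z$ and $v=H(\eta)-1$. The term $c_2z=O(x^5)$ is absorbed in the remainder, and (8) gives

$$w=2z\bigl[c_2y-s^2+\beta s^3+O(x^4)\bigr]=2c_2^3K_\alpha K_\beta x^8+O(x^9).$$

This proves (5).

Finally, as $x\to0$, the points $y,z$ tend to $0$, while $f'(x)$, $f'(y)$ and $\eta$ tend to $1$. Together with (5), this gives an $r>0$ such that, for $|x|\le r$, all steps are defined and $|z|,|w|\le|x|/2$. Either iteration started in $[-r,r]$ therefore stays there and converges to $0$. □

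## 5. Examples and Necessity of the Corrections

Theorem 2 of [3] prescribes $G''(1)=1/4$ and $H''(1)=1/2$, and states its error equations for all finite values of $G'''(1)$ and $H'''(1)$. The following examples account for the differences from Theorem 1. They use (6), (7) and (9), which do not depend on the weights. We keep the normalization $x^*=0$, $f'(0)=1$.

**Example 1 (the printed conditions give orders four and six).** Replace the second derivatives in (4) by the printed values. Then $G(\eta)-1=\frac12s^2+O(x^3)$ and $H(\eta)-1=s^2+O(x^3)$. By (9),

$$z=y\bigl[c_2y-\tfrac12s^2+O(x^3)\bigr]=\tfrac12c_2^3x^4+O(x^5),$$

$$w=z\bigl[2c_2y-s^2+O(x^3)\bigr]=\tfrac12c_2^5x^6+O(x^7).$$

The printed statement therefore fails whenever $c_2\ne0$.

**Example 2 (an exact check).** For $f(x)=x+x^2$ we have $c_2=1$ and $c_k=0$ for $k\geq3$. Direct substitution gives

$$y=\frac{x^2}{1+2x},\qquad s=\frac{x(1+x)}{(1+2x)^2},\qquad z=\frac{y}{1+2y}\Bigl[y-\bigl(G(\eta)-1\bigr)(1+y)\Bigr].$$

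For the weight $G(t)=1+a(t-1)^2$, this becomes

$$z=\frac{x^4}{(1+2x)(1+2x+2x^2)}\left[1-4a\left(\frac{1+x}{1+2x}\right)^4\right].$$

The printed condition means $a=1/8$ and gives $z=\frac12x^4+O(x^5)$. Condition (4) means $a=1/4$ and gives

$$f(z)=z+z^2=4x^5-30x^6+140x^7-525x^8+O(x^9).$$

All four coefficients agree with Equation (20) of [3] for this $f$. This indicates that the computation in [3] used the correct weight, and that the printed numbers $1/4$ and $1/2$ were meant as the Taylor coefficients $G''(1)/2$ and $H''(1)/2$.

**Example 3 (the third derivative matters).** For the same $f$, take $G(t)=1+\frac14(t-1)^2+(t-1)^3$. This weight satisfies (4) and has $\alpha=8$. Hence $z=12x^5+O(x^6)$, whereas the formula in [3] gives the constant $4$.

The next result shows that the values in (4) are forced.

**Proposition 1.** *Let $f,G,H$ have the smoothness assumed in Theorem 1, with $x^*$ a simple root and $c_2\neq0$.*

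1. *If (2) has order at least five, then $G$ satisfies its conditions in (4).*
2. *If $G$ satisfies those conditions, $K_\alpha\ne0$, and (3) has order at least eight, then $H$ satisfies its conditions in (4).*

**Proof.** By Theorem 1, the weight $G_0(t)=1+\frac14(t-1)^2$ gives $z=O(x^5)$. If $G$ does too, subtracting the two versions of (2) yields

$$(G-G_0)(\eta)\,\frac{f(y)}{f'(y)}=O(x^5).$$

Since $f(y)/f'(y)\sim c_2x^2$, we get $(G-G_0)(\eta)=O(x^3)$. Since $\eta-1\sim-2c_2x$, the Taylor coefficients of $G-G_0$ at $1$ of degrees $0$, $1$ and $2$ must vanish.

For the second assertion, compare $H$ with $H_0(t)=1+\frac12(t-1)^2$ in (3). Here $f(z)/f'(y)\sim c_2^2K_\alpha x^5$, so $(H-H_0)(\eta)=O(x^3)$, and the conclusion follows in the same way. □

## 6. Conclusions

For $C^4$ data at a simple root, and under the corrected conditions (4), we have proved local convergence of the two methods of [3] with orders at least five and eight, and have found their error constants for all such weights. The orders have a common explanation. The quantity $s^2$ approximates $c_2(y-x^*)$ to third order, so each weighted step multiplies the incoming error by $O(e_n^3)$. This takes the order from two to five and then to eight. Table 1 compares the calculations in the two proofs.

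**Table 1.** Comparison of the proofs.

| | Proof in [3] | Section 4 |
|---|---|---|
| Newton iterate $y_n$ | expanded through $e_n^6$ | expanded through $e_n^3$ |
| Ratio $\eta_n$ | expanded through $e_n^6$ | expanded through $e_n^2$ |
| $f(y_n)$ | expanded through $e_n^6$ | handled by (9) |
| $f(z_n)$ | expanded through $e_n^8$ | handled by (9) |
| Coefficients of $f$ that appear | $c_2,\dots,c_7$ | $c_2,c_3$ |
| Dependence on $G'''(1)$, $H'''(1)$ | omitted | included |
| Computer algebra | used | not used |
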